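# PRODUCT PARTITION MODELS WITH CHANGES OF UNKNOWN SIZE

Claude

*Autonomous unpublished manuscript*

In the normal product partition model for change points, the block means are drawn from a distribution whose variance is seldom known. We ask whether the model can still discover that there is no change when this variance is learned from the data. The partition is stationary with tail power $k<-2$, location and scale have the invariant prior, and the ratio of the variance of the block means to the error variance has an arbitrary proper prior $\nu$ on $(0,\infty)$. For independent, identically distributed normal observations, we give a necessary and sufficient condition on $\nu$ for the posterior probability of a single block to tend to 1. If $\nu$ has a density with a finite positive limit at zero, the condition is $k>-\varphi^2$, where $\varphi$ is the golden ratio; for $k\le-\varphi^2$ the posterior number of blocks is proportional to the sample size. The proof finds the limit of the likelihood on the scale at which small changes become visible. Both the scale and the form of the limit change at $k=-3$.

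*Key words and phrases.* Product partition models, change points, hyperprior, posterior consistency, detection threshold.

**1. Introduction.** A product partition model cuts a sequence $X_1,\dots,X_n$ at random into $b$ blocks and treats the blocks as independent. In the normal version, studied by Yao (1984), the observations in a block are $N(\theta,\sigma^2)$, and the block means $\theta$ are drawn independently from $N(\mu_0,\sigma_0^2)$.

Barry and Hartigan (1992) take the cuts from a stationary renewal process whose jump density $g$ has *tail power* $k<-2$, meaning that $g(j)j^{-k}$ has a finite positive limit. Hold $\mu_0,\sigma^2,\sigma_0^2$ fixed, with $\sigma^2$ correct and $\sigma_0^2$ large enough. They prove that, when the true mean is constant, the posterior probability of the one-block partition $\rho_0$ tends to 1. They also warn that care is needed in estimating the three parameters. Does their conclusion survive when the parameters are unknown?

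Often it does not. Data with no visible change have two explanations: there is one block, or there are many blocks with nearly equal means. Put
$$a=-k-1>1,\qquad w=\sigma_0^2/\sigma^2,$$
and let $w$ have prior $\nu$. The first explanation has prior probability of order $n^{1-a}$. The second has prior probability about $\nu(0,w_n]$, where $w_n$ is the value of $w$ at which changes begin to be visible. We will find that
$$w_n=\begin{cases}n^{-1/a}\log n,&1<a<2,\\ n^{-1/2},&a\ge2.\end{cases}$$
For $a<2$ the changes first show in a few very long blocks. For $a\ge2$ they first show in the autocorrelations.

Give $(\mu_0,\sigma)$ the invariant prior $d\mu_0\,d\sigma/\sigma$, and let the observations be independent and identically distributed normal variables. Our main result, Theorem 4, is that $p(\rho_0|\mathbf X)\to1$ in probability if and only if $\nu(0,w_n]=o(n^{1-a})$. When $\nu$ has a density with a finite positive limit at zero, this reads $a(a-1)<1$, which is where the golden ratio comes from. The jump density used in Barry and Hartigan's simulations has $a=2$. With such a $\nu$, it leads the posterior to report about $n/2$ blocks in pure noise.

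In the same setting we show that, for every $\nu$, the posterior concentrates on partitions with either one block or order $n$ blocks (Theorem 2). We also find the limiting likelihood on the scale $w_n$ (Theorem 3) and the posterior odds when $\nu(0,t]\sim\kappa t^\gamma$ (Theorem 5). Estimating the three parameters by maximum likelihood is never consistent for $\rho_0$ (Theorem 1).

Barry and Hartigan (1993) put a prior on a variance ratio in a related model with geometric jumps, and their recommended prior keeps $\sigma_0/\sigma$ away from zero. Later consistency theorems use partition priors that make many blocks impossible or very unlikely. Lian (2010) bounds the number of changes, and Guha and Datta (2021) let the probability of a change decrease with $n$. The competition studied here arises because a stationary prior expects order $n$ blocks. Johnson and Rossell (2010) show that prior mass near a null hypothesis slows the accumulation of evidence for it; here it can reverse the conclusion. In Dirichlet process mixtures, by contrast, a hyperprior can restore consistency [Ascolani, Lijoi, Rebaudo and Zanella (2023)].

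The threshold for detecting a single raised interval is known from Dümbgen and Spokoiny (2001), Arias-Castro, Donoho and Huo (2005) and Chan and Walther (2013). Theorem 3 treats a signal made of order $n$ adjacent intervals with heavy-tailed lengths, and identifies the likelihood ratio throughout the critical range.

**2. Unknown parameters.** Let $J,J_1,J_2,\dots$ be independent with density $g$ on the positive integers, having tail power $k=-a-1<-2$ and mean $m$. Write
$$G(j)=\sum_{i\ge j}g(i)\sim Aj^{-a},\qquad q_n=\sum_{j\ge n}\frac{G(j)}m\sim\frac{An^{1-a}}{m(a-1)}.$$
Let $J_0$ be independent of the jumps, with density $G(j)/m$. The endpoints of the partition $\rho$ are $0$, $n$ and those sums $J_0+\dots+J_r$ that are less than $n$. The block $\{i+1,\dots,j\}$ is written $ij$. Then $p(\rho)=\prod_{ij\in\rho}p_{ij}$, where
$$p_{0n}=q_n,\qquad p_{0j}=G(j)/m,\qquad p_{ij}=g(j-i),\qquad p_{in}=G(n-i)$$
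for interior points $i,j$. This partition is the restriction of a stationary partition of the integers, in which $i$ and $i+d$ share a block with probability $q_{d+1}$.

Attach independent standard normal variables $\xi_I$ to the blocks $I$, and set $Y_i=\xi_I$ for $i\in I$. The renewal process is aperiodic with finite mean, so the two-sided process of endpoints and values $Y_i$ is mixing. The model is
$$X_i=\mu_0+\sigma(\sqrt w\,Y_i+e_i),$$
with independent standard normal errors $e_i$.

Consider first maximum likelihood. Its failure is of the kind found in variable selection by Scott and Berger (2010).

THEOREM 1. *Let $\mathbf X$ be nonconstant. If $(\hat\mu_0,\hat\sigma^2,\hat\sigma_0^2)$ maximizes $\sum_\rho p(\rho)f(\mathbf X|\rho,\mu_0,\sigma^2,\sigma_0^2)$ over $\mu_0$, $\sigma^2>0$ and $\sigma_0^2\ge0$, then*
$$p(\rho_0|\mathbf X,\hat\mu_0,\hat\sigma^2,\hat\sigma_0^2)\le q_n .$$

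PROOF. Let $f^*$ be the largest density given to $\mathbf X$ by independent, identically distributed normal variables. The density under $\rho_0$ is a mixture of such densities, so it is at most $f^*$. The maximized sum is at least $f^*$, as is seen by taking $\sigma_0=0$. $\square$

From now on the parameters have prior $d\mu_0\,\sigma^{-1}d\sigma\,\nu(dw)$, independently of $\rho$, where $\nu$ is a probability on $(0,\infty)$. Let $H$ be the projection that subtracts the mean, and put
$$s^2=|H\mathbf X|^2/n,\qquad U=H\mathbf X/|H\mathbf X|.$$
Given $\rho$ and the parameters, $H\mathbf X$ is centered normal on the range of $H$, with a covariance $\sigma^2\Sigma$ in which $\Sigma$ depends only on $(\rho,w)$. Integrating out $\mu_0$ and then $\sigma$ gives, up to a factor free of $(\rho,w)$,
$$\Lambda_{\rho,w}=(\det\Sigma)^{-1/2}(U'\Sigma^{-1}U)^{-(n-1)/2}.$$
By polar coordinates, this is the density of $U$ given $(\rho,w)$ relative to the uniform distribution on the sphere. In particular $\Lambda_{\rho_0,w}=1$. Set $\Lambda_w=\sum_\rho p(\rho)\Lambda_{\rho,w}$. The posterior odds against $\rho_0$ are
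$$O_n=\frac1{q_n}\int\sum_{\rho\ne\rho_0}p(\rho)\Lambda_{\rho,w}\,\nu(dw)=\frac1{q_n}\int(\Lambda_w-q_n)\,\nu(dw).\tag{1}$$

The posterior of $(\rho,w)$ depends only on $U$. We may therefore take the true distribution $P$ to be that of independent standard normal variables. The model is *consistent* if $p(\rho_0|\mathbf X)\to1$ in $P$-probability.

Let $Q$ be the prior law of $(\rho,\xi)$, and let $Q_w$ be the joint law of $(\rho,\xi,\mathbf X)$ when $\mu_0=0$ and $\sigma=1$. The same letters denote expectations. If $L_w$ is the density of $\mathbf X$ under $Q_w$ relative to $P$, then $\Lambda_w=P[L_w|U]$. For any event $E$ determined by $U$ and any set $\mathcal B$ of partitions,
$$P\Big[1_E\sum_{\rho\in\mathcal B}p(\rho)\Lambda_{\rho,w}\Big]=Q_w\{E,\ \rho\in\mathcal B\}.\tag{2}$$
Positive constants $c,C$ may change from line to line, and $n$ is taken to be large.

**3. Typical partitions.** Fix $0<\varepsilon\le1/4$ and call $\rho$ *typical* if $|mb/n-1|\le\varepsilon$. Let $\ell^*$ be the length of the longest block. The following lemma says that an atypical partition usually has a block whose length is of order $n$.

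LEMMA 1. (a) *For integers $1\le\ell\le n$,*
$$Q\{\ell\le\ell^*<n\}\le2(n-\ell)G(\ell)/m.$$

(b) *For $0<\eta\le\varepsilon/2$, with $C$ independent of $\eta$,*
$$\limsup_n\,q_n^{-1}Q\{\rho\text{ atypical},\ \ell^*\le\eta n\}\le C\eta .$$

*Consequently $Q\{\rho\text{ atypical}\}\le Cq_n$ and $\ell^*=O_p(n^{1/a})$.*

PROOF. For $1\le i\le n-\ell$, the probability that $i$ is an endpoint followed by a jump of at least $\ell$ is $G(\ell)/m$. Also $Q\{\ell\le J_0<n\}\le(n-\ell)G(\ell)/m$. This proves (a).

The event $b>(1+\varepsilon)n/m$ requires a downward deviation of order $n$ in a sum of positive independent variables, so its probability is exponentially small.

If $b<(1-\varepsilon)n/m$ and $\ell^*\le\eta n$, the sum of $\min(J_r,\eta n)$ over $1\le r\le(1-\varepsilon)n/m$ is at least $(1-\eta)n$. It therefore exceeds its mean by at least $\varepsilon n/2$. Choose $1<a'<\min(a,2)$, and then $t\ge a+1$ with $t(a'-1)/2>a-1$. For independent centered variables $\zeta_r$, Rosenthal's (1970) inequality bounds the $t$th absolute moment of the sum by $C[\sum Q|\zeta_r|^t+(\sum Q\zeta_r^2)^{t/2}]$. The probability is thus at most
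$$Cn^{-t}\big[n(\eta n)^{t-a}+(n^{3-a'})^{t/2}\big]\le C\eta n^{1-a}+o(n^{1-a}).\qquad\square$$

**4. Excluding visible changes.** Following Schwartz (1965), we bound posterior weights by using (2) with an event on which some tests accept. Let $\hat c_d=\sum_{i\le n-d}U_iU_{i+d}$ be the sample autocorrelation at lag $d$, and let $\bar X_I$ be the average over $I$. For $M>0$, let $E$ be the event that $\sqrt n\,\hat c_1\le M$ and that, for every interval $I$,
$$\sqrt{|I|}\,|\bar X_I-\bar X|\le s\Big[\sqrt{2\log(n/|I|)}+(\log n)^{1/4}\Big].\tag{3}$$
This event is determined by $U$. A theorem of Dümbgen and Spokoiny (2001) gives
$$\max_I\Big[\sqrt{|I|}\,|\bar X_I|-\sqrt{2\log(en/|I|)}\Big]=O_p(1)\quad\text{under }P;$$
see also the proof of Lemma 1 of Chan and Walther (2013). Under $P$ we have $\bar X=O_p(n^{-1/2})$ and $s=1+O_p(n^{-1/2})$, and $\sqrt n\,\hat c_1$ is asymptotically standard normal. Hence
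$$\lim_{M\to\infty}\lim_{n\to\infty}P(E)=1.\tag{4}$$
Constants may now depend on $M$.

LEMMA 2. *Uniformly in $w>0$,*
$$Q_w\{E,\ \rho\text{ typical}\}\le Ce^{-cw/w_n}+Cn^{-a}.$$

PROOF. Put $C_1=2a+2$. Let $F$ be the event that $\sum e_i^2\le2n$ and $\max_I\xi_I^2\le C_1\log n$. Then $Q_w(F^c)\le Cn^{-a}$, and on $F$ we have $s^2\le4+2C_1w\log n$. Set
$$\ell=\big\lceil16(4+2C_1w\log n)w^{-1}\log n\big\rceil .$$
The right side of (3) is at most $2s\sqrt{\log n}$. So on $E\cap F$, the averages over any two blocks of length at least $\ell$ differ by at most $\sqrt w$. Given $\rho$, such a difference is normal with variance at least $2w$, and it obeys this bound with probability less than $0.6$. Disjoint pairs of blocks are independent.

In a typical partition, $J_1,\dots,J_{n'}$ are lengths of blocks, where $n'=\lfloor n/(2m)\rfloor$. The number $N_\ell$ of these jumps that are at least $\ell$ is binomial with parameters $n'$ and $G(\ell)$. Therefore
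$$Q_w\{E\cap F,\ \rho\text{ typical}\}\le Q\big[0.6^{\lfloor N_\ell/2\rfloor}\big]\le C\exp(-cn\ell^{-a}).$$
If $w\ge(\log n)^{-2}$, then $\ell\le C(\log n)^3$ and the bound is $O(n^{-a})$. If $w<(\log n)^{-2}$ and $a<2$, then $n\ell^{-a}\ge c(w/w_n)^a$, which also suffices.

There remains the case $a\ge2$, $w<(\log n)^{-2}$. Let
$$T(x)=\sum_{i<n}(x_i-\bar x)(x_{i+1}-\bar x)=x'B_1x,$$
where $B_1$ is symmetric, $\|B_1\|\le1$ and $|\operatorname{tr}B_1|\le1$. We use Bernstein's inequality: a quadratic form of operator norm at most 1, in at most $n$ independent standard normal variables, differs from its mean by $x$ or more with probability at most $2\exp[-c\min(x^2/n,x)]$.

Numbering the blocks from left to right,
$$T(Y)=\sum_I(|I|-1)(\xi_I-\bar Y)^2+\sum_{r<b}(\xi_r-\bar Y)(\xi_{r+1}-\bar Y).$$
Given a typical $\rho$, the first sum is at least a $\chi^2$ variable with $N_2-1$ degrees of freedom. For some $c_0>0$ it therefore exceeds $2c_0n$, apart from an event of exponentially small probability. Minimizing over $\bar Y$ shows that the second sum is at least
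$$\sum_{r<b}\xi_r\xi_{r+1}-\frac{[\sum_{r<b}(\xi_r+\xi_{r+1})]^2}{4(b-1)}.$$
The subtracted term is at most a $\chi^2_1$ variable. By Bernstein's inequality, the second sum exceeds $-c_0n$ apart from an event of exponentially small probability. We may thus assume $T(Y)\ge c_0n$.

On $F$ we now have $s^2\le6$ and $w|Y|^2\le n$. On $E\cap F$ it follows that $T(\mathbf X)=ns^2\hat c_1\le6M\sqrt n$, so
$$T(e)+2\sqrt w\,e'B_1Y\le(6M-c_0w/w_n)\sqrt n .$$
Given $Y$ with $w|Y|^2\le n$, the second term on the left is centered normal with variance at most $4n$. Together with Bernstein's inequality for $T(e)$, this bounds the probability by $Ce^{-cw/w_n}$. $\square$

LEMMA 3. *For every $\nu$,*
$$\int Q_w\{E,\ \rho\text{ atypical},\ \rho\ne\rho_0\}\,\nu(dw)=o(q_n).$$

PROOF. By Lemma 1 the integrand is at most $Cq_n$, so by dominated convergence we may fix $w>0$. Let $0<\eta\le\varepsilon/2$. Again by Lemma 1, partitions with $\ell^*\le\eta n$ or $(1-\eta)n<\ell^*<n$ contribute at most $(C\eta+o(1))q_n$.

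Each remaining partition has a block $I$ with $\eta n<|I|\le(1-\eta)n$. Given $\rho$, the variable $\bar X_I-\bar X$ is normal with variance at least $w\eta^2$. On $E\cap F$ it is $O(n^{-1/2}\log n)$. Hence $Q_w(E\cap F|\rho)\to0$ uniformly over these partitions, whose total probability is at most $Cq_n$. Finally $Q_w(F^c)=o(q_n)$. Let $\eta\to0$. $\square$

THEOREM 2. *For every $k<-2$, every $\nu$ and every $\varepsilon>0$,*
$$p\{b=1\text{ or }|mb/n-1|\le\varepsilon\mid\mathbf X\}\to1\quad\text{in }P\text{-probability}.$$

PROOF. The posterior probability of a set of partitions is at most its odds against $\rho_0$. Apply (2), Lemma 3 and (4). $\square$

**5. A moment inequality for sums over partitions.** To bound the likelihood from below, we must show that it does not fluctuate too much. When $a<2$, second moments suit the short blocks but give the wrong constant for the long ones. For those we use moments of order slightly above 1, a device familiar from branching random walks [Biggins (1992)]. The next lemma allows the order to depend on the length of the block.

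Let $R_{ij}\ge0$ be a function of $X_{i+1},\dots,X_j$, the same function for all blocks of a given length. Suppose it has finite variance under $P$ and mean $\bar R_{ij}\le1$. Fix $1<\alpha\le2$ and define
$$L=\sum_\rho\prod_{ij\in\rho}p_{ij}R_{ij},\qquad\delta_r(\ell)=\max_{\ell\le j<2\ell,\ j\le n}\|R_{0j}-\bar R_{0j}\|_r,$$
$$\Delta=\sum_\ell\ell^{1-a}\min_{r\in\{\alpha,2\}}(n/\ell)^{1/r}\delta_r(\ell).$$
Norms are taken under $P$, and sums over $\ell$ run through the powers $1,2,4,\dots$ not exceeding $n$.

LEMMA 4. *For each $\Delta_0$ there are $C$ and $n_0$, depending only on $g,\alpha,\Delta_0$, such that $\|L-PL\|_\alpha\le C\Delta$ whenever $\Delta\le\Delta_0$ and $n\ge n_0$.*

PROOF. We first bound a general sum, then use that bound to control the forward sums of the model, and finally expand $L-PL$.

For martingale differences $d_l$ and $r\in\{\alpha,2\}$,
$$\Big\|\sum d_l\Big\|_\alpha\le C\Big\|\Big(\sum P\big[|d_l|^r\,\big|\,\text{past}\big]\Big)^{1/r}\Big\|_\alpha .\tag{5}$$
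This is due to von Bahr and Esseen (1965) for $r=\alpha$ and to Burkholder and Gundy (1970) for $r=2$.

Let $\mathcal F_i$ be generated by $X_1,\dots,X_i$, let $W_i$ be $\mathcal F_i$-measurable, and let $v_j\in[0,1]$ be constants. Put
$$D_i=\sum_{j>i}p_{ij}(R_{ij}-\bar R_{ij})v_j .$$
Then $\|D_0\|_\alpha\le\sum_\ell q_\ell\delta_\alpha(\ell)\le C\Delta$. We claim that for $1\le h<t\le n$,
$$\Big\|\sum_{h\le i<t}W_iD_i\Big\|_\alpha\le C\Delta\Big(\frac{t-h}n\Big)^{1/2}\Big\|\max_{i<t}|W_i|\Big\|_\alpha .\tag{6}$$

Let $D_i^\ell$ be the part of $D_i$ with $\ell\le j-i<2\ell$. It has mean zero and depends only on observations with indices strictly between $i$ and $i+2\ell$. For $i\ge1$ it satisfies $\|D_i^\ell\|_r\le G(\ell)\delta_r(\ell)$.

Within a residue class of $i$ modulo $2\ell$, the terms $W_iD_i^\ell$ are therefore martingale differences. By (5), a class with $N$ members contributes at most
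$$CN^{1/r}G(\ell)\delta_r(\ell)\Big\|\max_{i<t}|W_i|\Big\|_\alpha .$$
By concavity, the sum of $N^{1/r}$ over the classes is at most
$$(2\ell)^{1-1/r}(t-h)^{1/r}\le2\ell\,(n/\ell)^{1/r}\big((t-h)/n\big)^{1/2}.$$
Choosing the better $r$ for each $\ell$ and summing proves (6).

Now let $R^\circ_{ij}=R_{ij}+1-\bar R_{ij}$. This is at least $R_{ij}$ and has mean 1. For $i<n$, let $W_i^\circ$ be the sum over partitions of $0i$ of the product of the factors $pR^\circ$, with $W_0^\circ=1$. Define
$$L_t^\circ=\sum_\rho p(\rho)\prod_{ij\in\rho,\ i<t}R^\circ_{ij}.$$
Then $L_0^\circ=1$ and $L^\circ_{i+1}-L^\circ_i=W_i^\circ D_i$, with all $v_j=1$. Keeping only the partitions with an endpoint at $i$ shows that $W_i^\circ\le P[L_t^\circ|\mathcal F_i]$ for $i<t$. Doob's inequality gives
$$\Big\|\max_{i<t}W_i^\circ\Big\|_\alpha\le C\|L_t^\circ\|_\alpha ,$$
and so by (6)
$$\|L_t^\circ\|_\alpha\le\|L_h^\circ\|_\alpha+C\Delta_0\big((t-h)/n\big)^{1/2}\|L_t^\circ\|_\alpha .$$
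These norms are finite. Thus $\|L_t^\circ\|_\alpha\le2\|L_h^\circ\|_\alpha$ whenever $t-h\le cn$. Start from $\|L_1^\circ\|_\alpha\le1+C\Delta_0$ and take a bounded number of such steps. The result is $\|\max_{i<n}W_i^\circ\|_\alpha\le C$.

Finally, expand $\prod R_{ij}-\prod\bar R_{ij}$ by replacing one factor at a time, from left to right. This gives
$$L-PL=\sum_{0\le i<n}W_iD_i .$$
Here $W_i\le W_i^\circ$ is the forward sum formed with $R$. The constant $v_j\le1$ is the sum over partitions of $jn$ of the product of the factors $p\bar R$, with $v_n=1$. The bound for $D_0$ and (6) complete the proof. $\square$

We apply the lemma to a truncated likelihood ratio; truncation of this general kind is used by Ingster (1997). Let $S_z$ be the event that $|I|w\xi_I^2\le z$ for every block $I$. Let $L_{w,z}\le L_w$ be the density of the measure $Q_w\{S_z,\mathbf X\in\cdot\}$ relative to $P$. It has mean $Q(S_z)$. It is of the form $L$ with, for $j-i=\ell$,
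$$R_{ij}=Q\Big[1\{\ell w\xi^2\le z\}\exp\Big(\sqrt w\,\xi\sum_{l\in ij}X_l-\ell w\xi^2/2\Big)\Big],$$
the expectation being over a standard normal $\xi$.

Minkowski's inequality gives $\|R_{ij}-\bar R_{ij}\|_\alpha\le2e^{(\alpha-1)z/2}$. If $\ell w\le1/2$ and $\xi'$ is an independent copy of $\xi$, symmetry gives
$$\operatorname{var}R_{ij}\le Q[\cosh(\ell w\xi\xi')-1]=(1-\ell^2w^2)^{-1/2}-1\le\ell^2w^2 .$$
Suppose $w\le Kw_n$. Use the variance bound for the terms of $\Delta$ with $\ell\le1/(4Kw_n)$, and the other bound for the rest. Then
$$\Delta\le C\sqrt n\,w_n\sum_{\ell\le1/(4Kw_n)}\ell^{3/2-a}+Cw_n^{a-1}(nw_n)^{1/\alpha}e^{(\alpha-1)z/2}.\tag{7}$$

**6. The likelihood for small changes.** For $1<a<2$ define
$$\lambda_n(u)=\exp(-\beta u^a),\qquad\beta=\frac{A\,\Gamma(a+1/2)}{m\sqrt\pi}\Big(\frac a{a-1}\Big)^a .$$
For $a\ge2$ define
$$\lambda_n(u)=\exp(u\tau Z_n-u^2\tau^2/2),\qquad\tau^2=\sum_{d\ge1}q_{d+1}^2,\qquad Z_n=\frac{\sqrt n}\tau\sum_{d=1}^{n-1}q_{d+1}\hat c_d .$$

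THEOREM 3. *For every $a>1$, $K>0$ and $M>0$,*
$$\sup_{0<u\le K}P\big[1_E\,|\Lambda_{uw_n}-\lambda_n(u)|\big]\to0 .$$
*For $a\ge2$, $Z_n$ is asymptotically standard normal under $P$.*

For $a<2$ the limit is a constant less than 1, namely the limiting probability that no single block is visible. Limits in which the alternative loses mass in this way also occur for sparse mixtures [Ditzhaus and Janssen (2017)].

PROOF. It is enough to treat $w=u_nw_n$ with $u_n\to u\in[0,K]$.

(i) *The case $a<2$.* Fix $0<\eta<1/2$ and let
$$z_\pm=2(1\pm\eta)(1-1/a)\log n .$$
Dominated convergence and $Q|\xi|^{2a}=2^a\Gamma(a+1/2)/\sqrt\pi$ give
$$\frac nm\,Q\{Jw\xi^2>z_\pm\}\to\beta u^a(1\pm\eta)^{-a}.$$
The first block satisfies the restriction in $S_{z_\pm}$ with probability tending to 1. Since $mb/n\to1$ in probability, the other blocks may be compared with the first $(1\pm\varepsilon)n/m$ independent pairs of jumps and labels, for arbitrarily small $\varepsilon$. Hence
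$$Q(S_{z_\pm})\to\exp[-\beta u^a(1\pm\eta)^{-a}].\tag{8}$$

Take $z=z_-$ and $1<\alpha<1/(1-\eta)$ in (7). Up to powers of $\log n$, the first term is at most $n^{1/2-1/a}+n^{(1-a)/(2a)}$, and the second is
$$n^{(1-1/a)(\alpha-1)(1-\eta-1/\alpha)}.$$
All three exponents are negative. By Lemma 4,
$$P|L_{w,z_-}-Q(S_{z_-})|\to0.\tag{9}$$

We next show that
$$Q_w(E\cap S_{z_+}^c)\to0.\tag{10}$$
On $S_{z_+}^c$, let $I$ be the first block with $|I|w\xi_I^2>z_+$. On $F$ its length is at least $c/w_n$. Since $s\to1$ in $Q_w$-probability, the right side of (3) is at most
$$(1+o_p(1))\sqrt{2(1-1/a)\log n}.$$
On the other hand,
$$\sqrt{|I|}(\bar X_I-\bar X)=\sqrt{|I|w}\,\xi_I+\sqrt{|I|}(\bar e_I-\bar e)-\sqrt{|I|w}\,\bar Y .$$
The first term exceeds $\sqrt{z_+}$ in absolute value. The second is $O_p(1)$, because $I$ is chosen independently of the errors. The third is $o_p(\sqrt{\log n})$, because $\ell^*w=O_p(\log n)$ and $\bar Y\to0$. So (3) fails except on an event of vanishing probability, which proves (10).

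Write $\Lambda_w=P[L_{w,z_-}|U]+P[L_w-L_{w,z_-}|U]$. Then
$$P\big[1_E|\Lambda_w-Q(S_{z_-})|\big]\le P|L_{w,z_-}-Q(S_{z_-})|+Q(S_{z_+})-Q(S_{z_-})+Q_w(E\cap S_{z_+}^c).$$
Use (8), (9) and (10), and let $\eta\to0$.

(ii) *The case $a\ge2$.* We bound the second moment of the likelihood ratio, and then find an exponential of a quadratic form that accounts for all of it.

Let $z=\log\log n$. Then
$$Q(S_z^c)\le o(1)+Cn(w/z)^a\to0 .$$
With $\alpha=2$, the right side of (7) is bounded both for $(w,z)$ and for $(2w,2z)$. So $PL_{w,z}^2$ and $PL_{2w,2z}^2$ are bounded. The two pairs define the same event $S_z$.

Let primes denote an independent copy of $(\rho,\xi)$. Then
$$PL_{w,z}^2=Q\Big[1_{S_z}1_{S_z'}\exp\Big(w\sum_{I,I'}\xi_I\xi'_{I'}|I\cap I'|\Big)\Big].$$
List the nonempty intersections $I\cap I'$ from left to right. Each involves a block that has not occurred earlier. Given the partitions and the absolute values of the labels, the signs of the terms are therefore independent and symmetric. Thus $PL_{w,z}^2=Q\Pi_w$, where
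$$\Pi_w=1_{S_z}1_{S_z'}\prod_{I,I'}\cosh\big(w\xi_I\xi'_{I'}|I\cap I'|\big).$$
Since $\cosh^2x\le\cosh2x$, we have $Q\Pi_w^2\le PL_{2w,2z}^2\le C$. The variables $\Pi_w$ are therefore uniformly integrable.

Let $n_i$ be the number of integers that share a block with $i$ in both two-sided partitions. Since $\cosh x\le e^{x^2/2}$,
$$\Pi_w\le\exp\Big(\frac{u_n^2}{2n}\sum_{i=1}^nY_i^2Y_i'^2n_i\Big).$$
The summands have mean $1+2\tau^2$. They form an ergodic sequence, because the product of two mixing processes is ergodic. With $v=\tfrac12+\tau^2$, we conclude that
$$\limsup PL_{w,z}^2\le e^{u^2v}.\tag{11}$$

For fixed $h$, put
$$V_h=\frac1{\sqrt n}\Big[\frac12\sum_i(X_i^2-1)+\sum_{d=1}^hq_{d+1}\sum_{i\le n-d}X_iX_{i+d}\Big],\qquad v_h=\frac12+\sum_{d=1}^hq_{d+1}^2 .$$
Under $P$, the central limit theorem for $h$-dependent variables shows that $V_h$ is asymptotically $N(0,v_h)$. Under $Q_w$, substitute $X_i=e_i+\sqrt w\,Y_i$. The cross terms have second moment $O(w)$, and the terms quadratic in $Y$ tend to $uv_h$ by the ergodic theorem. So $V_h$ is asymptotically $N(uv_h,v_h)$ under $Q_w$.

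Let $\zeta=\min\{x,\exp(uV_h-u^2v_h/2)\}$. Then
$$P(L_{w,z}-\zeta)^2=PL_{w,z}^2-2Q_w[1_{S_z}\zeta]+P\zeta^2 .$$
As $n\to\infty$ and then $x\to\infty$, both $Q_w[1_{S_z}\zeta]$ and $P\zeta^2$ tend to $e^{u^2v_h}$. By (11), the iterated upper limit of the left side is at most $e^{u^2v}-e^{u^2v_h}$, which vanishes as $h\to\infty$. Moreover
$$P(V_{n-1}-V_h)^2\le v-v_h,\qquad P|L_w-L_{w,z}|=Q(S_z^c)\to0 .$$
It follows that
$$L_w-\exp(uV_{n-1}-u^2v/2)\to0\quad\text{in }P\text{-probability}.\tag{12}$$

It remains to condition on $U$. Let $B$ have zero diagonal and off-diagonal entries $q_{|i-j|+1}/2$, so that $\tau Z_n=\sqrt n\,U'BU$. Truncating at lag $h$ as above shows that $n^{-1/2}\mathbf X'B\mathbf X$ is asymptotically $N(0,\tau^2)$ under $P$. Since $\|B\|\le C\log n$, replacing $\mathbf X$ by $H\mathbf X$ changes $\mathbf X'B\mathbf X$ by $O_p(\log n)$. Thus $Z_n$ is asymptotically standard normal, and (12) becomes
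$$L_w-\Psi_n\lambda_n(u_n)\to0\quad\text{in probability},\qquad\Psi_n=\exp\big[u\sqrt n(s^2-1)/2-u^2/4\big].$$

This convergence also holds in mean. The variables $L_w$ are uniformly integrable, since $L_{w,z}$ is bounded in mean square and $P|L_w-L_{w,z}|\to0$. The factor $\Psi_n$ is independent of $U$, with $P\Psi_n\to1$ and $P\Psi_n^2$ bounded.

To bound $\lambda_n(u_n)$, note that $n^{-1/2}HBH$ has operator norm and trace tending to zero, and a bounded sum of squared entries. Its quadratic form in $\mathbf X$ therefore has bounded exponential moments of each fixed order. The conditional mean of that form given $U$ is $(1-1/n)\tau Z_n$. By Jensen's inequality, $P\lambda_n(u_n)^2$ is bounded.

Taking conditional expectations given $U$ now yields $P|\Lambda_w-\lambda_n(u_n)|\to0$. $\square$

**7. Consistency when the parameters are unknown.** For small $t>0$, let
$$\psi(t)=\begin{cases}[t/\log(1/t)]^{a(a-1)},&1<a<2,\\ t^{2(a-1)},&a\ge2.\end{cases}$$
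The ratio $\psi(w_n)/q_n$ has a finite positive limit, and $w_{n+1}/w_n\to1$. By monotonicity, $\nu(0,t]=o(\psi(t))$ as $t\to0$ if and only if $\nu(0,w_n]=o(q_n)$.

THEOREM 4. *Let the partition be stationary with tail power $k=-a-1<-2$. Let the parameters of the normal model have prior $d\mu_0\,\sigma^{-1}d\sigma\,\nu(dw)$, where $\nu$ is any probability on $(0,\infty)$. If the observations are independent and identically distributed normal variables, then $p(\rho_0|\mathbf X)\to1$ in probability if and only if*
$$\nu(0,t]=o(\psi(t))\quad\text{as }t\to0.\tag{13}$$

PROOF. Suppose (13) holds. By (1), (2) and Lemmas 2 and 3,
$$P[1_EO_n]\le\frac C{q_n}\int e^{-cw/w_n}\,\nu(dw)+o(1).$$
The integral is at most
$$\sum_{1\le j\le(\log n)^2}e^{-c(j-1)}\nu(0,jw_n]+Ce^{-c(\log n)^2}.$$
Uniformly over this range of $j$, we have $\nu(0,jw_n]=o(\psi(jw_n))$ and $\psi(jw_n)\le Cj^{a^2}q_n$. The integral is therefore $o(q_n)$, and (4) gives $O_n\to0$ in probability.

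Conversely, restrict the integral in (1) to $(0,w_n]$. Theorem 3 and (4) give
$$O_n\ge\frac{\nu(0,w_n]}{q_n}\Big[\min_{0\le u\le1}\lambda_n(u)-o_p(1)\Big].$$
The minimum is bounded away from zero in probability. So $O_n\to0$ in probability forces $\nu(0,w_n]=o(q_n)$. $\square$

When $\nu$ behaves like a power near zero, the failure can be described exactly.

THEOREM 5. *In the setting of Theorem 4, suppose $\nu(0,t]\sim\kappa t^\gamma$ as $t\to0$, with $\kappa,\gamma>0$. Then*
$$O_n=\frac{\kappa w_n^\gamma}{q_n}\int_0^\infty\gamma u^{\gamma-1}\lambda_n(u)\,du+o_p\Big(1+\frac{w_n^\gamma}{q_n}\Big).\tag{14}$$
*For $a<2$ the integral equals $\Gamma(1+\gamma/a)\beta^{-\gamma/a}$. Put $\gamma_0=(a-1)\min(a,2)$.*

(a) *If $\gamma>\gamma_0$, then $p(\rho_0|\mathbf X)\to1$ in probability.*

(b) *If $\gamma<\gamma_0$, or if $\gamma=\gamma_0$ and $a<2$, then $p\{|mb/n-1|\le\varepsilon\mid\mathbf X\}\to1$ in probability for every $\varepsilon>0$.*

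(c) *If $\gamma=\gamma_0$ and $a\ge2$, then, with $Z$ standard normal, $O_n$ converges in distribution to*
$$\frac{\kappa m(a-1)}A\int_0^\infty\gamma u^{\gamma-1}\exp(u\tau Z-u^2\tau^2/2)\,du .$$

PROOF. Split (1) at $w=Kw_n$, with $K$ a positive integer.

On $[0,K]$, the measures with distribution functions $w_n^{-\gamma}\nu(0,uw_n]$ converge weakly to $\kappa\gamma u^{\gamma-1}du$. The functions $\lambda_n$ and their derivatives are bounded in probability, uniformly on $[0,K]$. By Theorem 3 and (4), the range $w\le Kw_n$ contributes
$$\frac{\kappa w_n^\gamma}{q_n}\Big[\int_0^K\gamma u^{\gamma-1}\lambda_n(u)\,du+o_p(1)\Big].$$

We have $\nu(0,t]\le Ct^\gamma$ for all $t$. By Lemmas 2 and 3, the contribution from $w>Kw_n$ has expectation on $E$ at most
$$\frac{Cw_n^\gamma}{q_n}\sum_{j\ge K}e^{-cj}(j+1)^\gamma+o(1).$$
Also $\int_K^\infty u^{\gamma-1}\lambda_n(u)\,du\to0$ in probability as $K\to\infty$, uniformly in $n$. Letting $K\to\infty$ and then $M\to\infty$ proves (14).

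The ratio $w_n^\gamma/q_n$ has order $n^{(\gamma_0-\gamma)/a}(\log n)^\gamma$ for $a<2$, and $n^{(\gamma_0-\gamma)/2}$ for $a\ge2$. This gives (a) and (c). In case (b) it gives $O_n\to\infty$ in probability, and Theorem 2 completes the proof. $\square$

**8. Some examples.** Throughout this section, the setting is that of Theorem 4.

EXAMPLE 1 (A flat prior on the variance ratio). If $\nu$ has a density with a finite positive limit at zero, then $\gamma=1$. The model is consistent exactly when $a<\varphi=(1+\sqrt5)/2$, that is, when
$$-2.618\ldots=-\varphi^2<k<-2 .$$
At $k=-\varphi^2$, the odds against $\rho_0$ are asymptotic in probability to a constant multiple of $\log n$.

EXAMPLE 2 (A flat prior on the ratio of standard deviations). A half-Cauchy prior on $\sigma_0/\sigma$, of the kind recommended for hierarchical scales by Gelman (2006), has $\gamma=1/2$. The model is consistent exactly when
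$$-2.366\ldots=-(3+\sqrt3)/2<k<-2 .$$

EXAMPLE 3 (Barry and Hartigan's jump density). Let $g(j)=4/(j(j+1)(j+2))$. Then $a=m=A=2$, $q_n=1/n$ and $\tau^2=\pi^2/6-1$. Consistency holds if and only if $\nu(0,t]=o(t^2)$. The posterior probability of no change has order $n^{-1/2}$ under the prior of Example 1, and $n^{-3/4}$ under that of Example 2. In both cases the posterior concentrates on partitions with about $n/2$ blocks.

EXAMPLE 4 (Priors that avoid zero). Inverse gamma and lognormal priors satisfy (13) for every $k<-2$. So does any prior supported away from zero, including a point mass at any $w>0$. This agrees with Barry and Hartigan's suggestion that their lower bound on $\sigma_0$ may be unnecessary. It also shows that the failures above are not inherited from any single value of $w$: each fixed value is consistent, although their mixture may not be.

These results concern only data with no change. For such data, the cohesions and the prior on the size of the changes must be chosen together: the lighter the tail of the jump density, the faster $\nu$ must vanish at zero.

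## REFERENCES

ARIAS-CASTRO, E., DONOHO, D. L. and HUO, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Trans. Inform. Theory* **51** 2402–2425.

ASCOLANI, F., LIJOI, A., REBAUDO, G. and ZANELLA, G. (2023). Clustering consistency with Dirichlet process mixtures. *Biometrika* **110** 551–558.

BARRY, D. and HARTIGAN, J. A. (1992). Product partition models for change point problems. *Ann. Statist.* **20** 260–279.

BARRY, D. and HARTIGAN, J. A. (1993). A Bayesian analysis for change point problems. *J. Amer. Statist. Assoc.* **88** 309–319.

BIGGINS, J. D. (1992). Uniform convergence of martingales in the branching random walk. *Ann. Probab.* **20** 137–151.

BURKHOLDER, D. L. and GUNDY, R. F. (1970). Extrapolation and interpolation of quasi-linear operators on martingales. *Acta Math.* **124** 249–304.

CHAN, H. P. and WALTHER, G. (2013). Detection with the scan and the average likelihood ratio. *Statist. Sinica* **23** 409–428.

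DITZHAUS, M. and JANSSEN, A. (2017). Detectability of nonparametric signals: Higher criticism versus likelihood ratio. arXiv:1709.07264.

DÜMBGEN, L. and SPOKOINY, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29** 124–152.

GELMAN, A. (2006). Prior distributions for variance parameters in hierarchical models. *Bayesian Anal.* **1** 515–534.

GUHA, N. and DATTA, J. (2021). On posterior consistency of Bayesian changepoint models. arXiv:2102.12938.

INGSTER, YU. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* **6** 47–69.

JOHNSON, V. E. and ROSSELL, D. (2010). On the use of non-local prior densities in Bayesian hypothesis tests. *J. Roy. Statist. Soc. Ser. B* **72** 143–170.

LIAN, H. (2010). Posterior convergence and model estimation in Bayesian change-point problems. *Electron. J. Statist.* **4** 239–253.

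ROSENTHAL, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* **8** 273–303.

SCHWARTZ, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4** 10–26.

SCOTT, J. G. and BERGER, J. O. (2010). Bayes and empirical-Bayes multiplicity adjustment in the variable-selection problem. *Ann. Statist.* **38** 2587–2619.

VON BAHR, B. and ESSEEN, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36** 299–303.

YAO, Y. C. (1984). Estimation of a noisy discrete-time step function: Bayes and empirical Bayes approaches. *Ann. Statist.* **12** 1434–1447.
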